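# AN ALTERNATING-SHIFT ALGORITHM FOR REAL POLYNOMIALS WHICH CONVERGES FROM ALMOST EVERY START

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the real Jenkins–Traub algorithm requires a fixed-shift stage of unspecified length and a correct choice between a linear and a quadratic iteration. We remove both requirements. The recurrence is kept, the shifts are read from leading coefficients, and linear and quadratic steps are taken in turn.

For every real polynomial, the resulting iteration converges in exact arithmetic to a real linear or quadratic factor from almost every admissible start.

For zeros in the unit disc and a specified random start we also bound the work. With probability at least $1-p$, convergence of R-order at least two sets in within $O(n\log n+\log^+(1/V)+\log(1/p))$ cycles of $O(n)$ real operations. Here $n$ is the degree and $V$ is the product of the distances between distinct zeros. However the zeros cluster, with the same probability some shift comes within $\varepsilon$ of a zero in $O(n^2\log(n/\varepsilon)+\log(1/p))$ cycles.

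**TABLE OF CONTENTS**

1. Introduction
2. K polynomials and their weights
3. The alternating algorithm
4. The effect of a cycle on volume
5. Approach of the shifts to the zeros
6. Rate of convergence
7. Proof of global convergence of the alternating algorithm
8. Comparison with the fixed-shift stage
9. Matrix form of the iteration

## 1. Introduction

This paper concerns the calculation, in real arithmetic, of a linear or quadratic factor of a real polynomial of degree $n$,

$$P(z)=\prod_{i=1}^{j}(z-\rho_i)^{m_i},$$

where the $\rho_i$ are distinct. Logarithms are natural, and we write

$$V=\prod_{i<k}|\rho_i-\rho_k|,\qquad v=\max\{0,\log(1/V)\},\qquad \delta=\min\Big\{1,\ \min_{i<k}|\rho_i-\rho_k|\Big\}.$$

Jenkins and Traub [10] generate a sequence of K polynomials, first without shifts, then with a fixed real quadratic $\sigma$ up to step $L$, and finally with variable shifts. Their main result [10, Theorem 7.1] assumes that $|\sigma(\rho_i)|$ is least at exactly one or exactly two zeros, and that the last stage is linear or quadratic accordingly. It asserts convergence once $L$ is large enough. No value of $L$ is given. We show in § 8 that even for cubics the threshold can be at least a constant times $1/\delta$.

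The algorithm studied here alternates linear and quadratic variable-shift steps. It has the following properties.

(i) For every real $P$, it converges to a real factor for almost every real starting polynomial in the span of the $P(z)/(z-\rho_i)$. Multiple zeros are allowed.

(ii) It repeats one real rational map. There is no stage to terminate and no choice between two iterations.

(iii) Suppose the zeros lie in the unit disc and the random start of § 3 is used. With probability at least $1-p$, the error decreases doubly exponentially after $O(v+n\log n+\log(1/p))$ cycles. Since $v\le n^2\log(1/\delta)$, the dependence on the separation is logarithmic.

(iv) Under the same assumptions, the number of cycles before some shift comes within $\varepsilon$ of a zero has a probabilistic bound which does not involve the separation.

There is a price. The shift formulas differ from those of [10], a null set of starts is excluded, and we do not control which factor is found. Like the theorem of [10], our results concern exact arithmetic. We report no numerical tests.

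Ford [7] placed the complex algorithm [9] in a one-parameter family and proved that its last stage has R-order at least $2.618\ldots$. Pederson [14] obtained starting points for it from a form of Newton's method. We know of no earlier proof that a real variable-shift iteration of this kind converges for arbitrary real $P$ without first being brought near a factor.

Such behavior cannot be taken for granted. Rayleigh quotient iteration fails on an open set of nonsymmetric problems [3], and the Weierstrass and Ehrlich–Aberth iterations are not generally convergent [16], [8]. McMullen [12] excluded generally convergent rational iterations in one complex variable for degree at least four. Shub and Smale [17] obtained one by allowing conjugation in a modified Newton step. The globally convergent QR strategy of [2] uses tests, exceptional shifts, and shifts whose degree depends on the conditioning. Algorithms with branching, such as Pan's [13], have smaller operation counts than ours.

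Several ingredients are classical. Our linear step is Newton's method for an eigenpair in the form of inverse iteration [15]. Our quadratic shift is the determinant used by Aitken [1] in Bernoulli's method. Spectral weights are standard coordinates for QR-type iterations [5]. The index estimate in Lemma 4.2 is the planar case of a known inequality [11], and we use the Remez inequality of [4].

The proof compares the Jacobian of a step with its number of real preimages. For either step alone, Bézout's bound on that number equals the Jacobian, and nothing is gained. The central observation is that the two bounds cannot be attained in succession.

The paper is arranged as follows. Sections 2 and 3 define the algorithm, and § 4 makes the comparison just described. Section 5 proves (iv). A sufficient condition for rapid convergence is given in § 6, and (i) and (iii) are deduced in § 7. The last two sections treat the fixed-shift stage and the matrix form.

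## 2. K polynomials and their weights

Let $W$ be the set of $w\in\mathbb C^j$ such that $w_k=\bar w_i$ whenever $\rho_k=\bar\rho_i$. It is a real vector space of dimension $j$. Products and quotients of vectors are taken componentwise, and $f(\rho)$ denotes the vector with components $f(\rho_i)$.

We call $K$ *admissible*, with *weights* $w\in W$, if

$$\frac{K(z)}{P(z)}=\sum_{i=1}^j\frac{w_i}{z-\rho_i}=\sum_{k\ge0}\frac{\mu_k}{z^{k+1}},\qquad \mu_k=\sum_i w_i\rho_i^k. \tag{2.1}$$

Such a $K$ is a real polynomial of degree less than $n$. The numbers $\mu_0,\dots,\mu_3$ are obtained from the top four coefficients of $K$ and $P$.

Let $\pi$ be a monic real polynomial of degree $d\in\{1,2\}$ which is prime to $P$. A *step with $\pi$* replaces $K$ by

$$K^+=(K+qP)/\pi, \tag{2.2}$$

where $q$ is the polynomial of degree less than $d$ that makes the division exact. This is the recurrence of [10]. It takes $O(n)$ real operations.

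LEMMA 2.1 (cf. [10, Lemma 2.1]). *If $K$ has weights $w$, then $K^+$ has weights $w/\pi(\rho)$.*

*Proof.* The function $K^+/P=(K/P+q)/\pi$ vanishes at infinity. Its poles are simple and lie among the $\rho_i$, with residues $w_i/\pi(\rho_i)$. ∎

Put $D_1(w)=\mu_0$ and $D_2(w)=\mu_0\mu_2-\mu_1^2$. If $D_d(w)\neq0$, there is exactly one monic polynomial $\pi_d=\pi_d(w;z)$ of degree $d$ with

$$\sum_i w_i\,\pi_d(\rho_i)\,\rho_i^k=0,\qquad 0\le k<d. \tag{2.3}$$

It is real, and is given by

$$\pi_1=z-\frac{\mu_1}{\mu_0},\qquad 
\pi_2=\frac1{D_2}\begin{vmatrix}\mu_0&\mu_1&\mu_2\\ \mu_1&\mu_2&\mu_3\\ 1&z&z^2\end{vmatrix}. \tag{2.4}$$

For a set $I$ of indices let $w_I=\prod_{i\in I}w_i$. Let $c_{\{i\}}=1$ and $c_{\{i,k\}}=(\rho_i-\rho_k)^2$. The Cauchy–Binet formula gives

$$D_d=\sum_{|I|=d}c_Iw_I,\qquad D_d\,\pi_d(z)=\sum_{|I|=d}c_Iw_I\prod_{k\in I}(z-\rho_k). \tag{2.5}$$

## 3. The alternating algorithm

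Fix an integer $\ell\ge1$ and put $\nu=\ell+1$. Every value of $\ell$ works for every $P$. The abstract and § 1 refer to $\ell=1$.

*Random start.* Choose $\gamma_0,\dots,\gamma_{n-1}$ independently and uniformly in $[-\frac12,\frac12]$, and set

$$R(z)=2n+\sum_{k=0}^{n-1}\gamma_kz^k,\qquad K^{(0)}=RP'\bmod P. \tag{3.1}$$

This takes $O(n^2)$ operations. The weights of $K^{(0)}$ are $m_iR(\rho_i)$.

Cycle $t$, for $t=0,1,\dots$, has two parts.

*Linear part.* Form $z-s_t=\pi_1$ from $K^{(t)}$ by (2.4). Take one step with it, and call the result $\tilde K^{(t)}$.

*Quadratic part.* Form $\sigma_t=\pi_2$ from $\tilde K^{(t)}$ by (2.4). Take $\ell$ steps with it, and call the result $K^{(t+1)}$.

The *shifts* of cycle $t$ are $s_t$ and the two zeros of $\sigma_t$. The latter need not be calculated.

If $j=1$ or $j=2$, then for almost every start (2.5) shows that $z-s_0$ or $\sigma_0$, respectively, is an exact factor. **From now on $j\ge3$.**

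## 4. The effect of a cycle on volume

Let $dw$ be Lebesgue measure on $W$, with element $dw_i$ for a real zero and $2\,d\mathrm{Re}\,w_i\,d\mathrm{Im}\,w_i$ for a conjugate pair. The parallelepiped spanned by $j$ vectors of $W$ then has volume equal to the modulus of their determinant.

Let $G$ be the group of vectors in $W$ with no zero component. The measure

$$d\omega=\frac{dw}{|w_1\cdots w_j|}$$

is invariant under multiplication in $G$. The map $\exp:W\to G$ carries $dw$ locally to $d\omega$.

The shifts do not change when $K$ is multiplied by a nonzero constant. We may therefore represent the two parts of a cycle by

$$F_d(w)=\kappa_d(w)\,\frac{w}{\pi_d(w;\rho)^{a_d}},\qquad a_1=1,\quad a_2=\ell, \tag{4.1}$$

where the scalar $\kappa_d(w)>0$ is chosen to preserve $|w_1\cdots w_j|$. Write

$$\tilde w^{(t)}=F_1(w^{(t)}),\qquad w^{(t+1)}=F_2(\tilde w^{(t)}),\qquad F=F_2\circ F_1 .$$

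The domain of $F_d$ is the subset of $G$ where $D_d$ and all the $\pi_d(\rho_i)$ are nonzero. Since $j\ge3$, (2.5) shows that its complement is a null set.

LEMMA 4.1. *The Jacobian of $F_d$ with respect to $\omega$ is the constant $(1+a_d)^d$.*

*Proof.* First omit $\kappa_d$. Give $w$ the variation $w\xi$, where $\xi\in W$. Let $\dot\pi$ be the resulting variation of $\pi=\pi_d$; it is a real polynomial of degree less than $d$. The relative variation of the image is

$$\xi+a_dE\xi,\qquad E\xi=-\dot\pi(\rho)/\pi(\rho).$$

Differentiation of (2.3) gives

$$\sum_iw_i\big[\xi_i\pi(\rho_i)+\dot\pi(\rho_i)\big]\rho_i^k=0,\qquad 0\le k<d.$$

These equations determine $\dot\pi$, because $D_d\ne0$. If $\xi=q(\rho)/\pi(\rho)$ with $q$ real and $\deg q<d$, their solution is $\dot\pi=-q$, so $E\xi=\xi$. Thus $E$ is a projection of rank $d$, and $\det(I+a_dE)=(1+a_d)^d$.

Both $\pi_d$ and $\kappa_d$ are unchanged by scaling $w$. Hence $I+a_dE$ fixes $\mathbf 1=(1,\dots,1)$, and restoring $\kappa_d$ adds a map which annihilates $\mathbf 1$ and has range in $\mathbb R\mathbf 1$. This leaves the determinant unchanged. ∎

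In particular, preimages of null sets are null. The iteration is therefore defined for all $t$ from almost every start.

LEMMA 4.2. *A point of $G$ has at most $2$ preimages under $F_1$, and at most $\nu(\nu+1)$ preimages under $F$.*

*Proof.* Suppose $F_d(w)=y$ and $\pi=\pi_d(w;\cdot)$. Then $w$ is a positive multiple of $y\,\pi(\rho)^{a_d}$, and the normalization fixes the multiple. So $w$ is determined by $y$ and $\pi$.

Let $d=1$ and $\pi=z-s$. Equation (2.3) becomes

$$\mu_2(y)-2s\mu_1(y)+s^2\mu_0(y)=0 .$$

The condition $D_1(w)\ne0$ says that $s$ is a simple root. There are at most two real simple roots, and there are none unless $\mu_1(y)^2>\mu_0(y)\mu_2(y)$. This proves the first assertion and shows that

$$D_2<0\quad\text{on the image of }F_1. \tag{4.2}$$

Let $d=2$ and $\pi=z^2+\beta z+\alpha$. Equation (2.3) becomes $\Phi(\alpha,\beta)=0$, where $\Phi=(\Phi_0,\Phi_1)$ and

$$\Phi_k(\alpha,\beta)=\sum_iy_i\,\rho_i^k\,(\rho_i^2+\beta\rho_i+\alpha)^{\nu}.$$

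These are real polynomials of degree at most $\nu$, and

$$\det\frac{\partial(\Phi_0,\Phi_1)}{\partial(\alpha,\beta)}=\nu^2D_2\big(y\,\pi(\rho)^\ell\big).$$

This has the sign of $D_2(w)$. By (4.2), only real zeros of $\Phi$ with negative Jacobian lead to preimages under $F$, and each leads to at most two.

It remains to show that there are at most $\nu(\nu+1)/2$ such zeros. Any finite set of them persists, with negative Jacobians, when a small constant vector is subtracted from $\Phi$. By Sard's theorem we may therefore assume that all real zeros of $\Phi$ are nondegenerate. Let $N_+$ and $N_-$ count those with positive and negative Jacobian. They are isolated complex solutions, so Bézout's inequality gives

$$N_++N_-\le\nu^2 .$$

The difference $N_+-N_-$ is the winding number of $\Phi_0+\sqrt{-1}\,\Phi_1$ on a large circle. On that circle the function is a trigonometric polynomial of degree at most $\nu$. It thus has the form $\zeta^{-\nu}q(\zeta)$ with $|\zeta|=1$ and $\deg q\le2\nu$. The argument principle gives $N_+-N_-\ge-\nu$. Subtracting, we obtain $2N_-\le\nu^2+\nu$. ∎

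THEOREM 4.1. *For every measurable $S\subset G$,*

$$\omega(F_1^{-1}S)\le\omega(S),\qquad \omega(F^{-1}S)\le\frac{\nu+1}{2\nu}\,\omega(S)\le\frac34\,\omega(S).$$

*Proof.* By the change of variables formula, the integral of the Jacobian over the preimage of $S$ equals the integral over $S$ of the number of preimages. The Jacobians of $F_1$ and $F$ are $2$ and $2\nu^2$. Apply Lemma 4.2. ∎

## 5. Approach of the shifts to the zeros

In this section and the next we assume that all $|\rho_i|\le1$.

LEMMA 5.1. *With the start* (3.1), *the vectors $w^{(t)}$ and $\tilde w^{(t)}$ have densities at most $(3/4)^th$ with respect to $\omega$, where $h=(3n)^j/V$. Also $1\le|w_i^{(0)}|\le3n^2$.*

*Proof.* We have $n\le|R(\rho_i)|\le3n$, which gives the last assertion. Fix $\gamma_j,\dots,\gamma_{n-1}$. The affine map $(\gamma_0,\dots,\gamma_{j-1})\mapsto R(\rho)$ multiplies volumes by the Vandermonde factor $V$. Hence $R(\rho)$ has density at most $1/V$ with respect to $dw$, and at most $h$ with respect to $\omega$. Multiplication by $(m_i)$ preserves $\omega$. Now apply Theorem 4.1. ∎

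The density thus decays geometrically. We next show that, while the shifts avoid the zeros, the weights are confined to a set whose measure grows only polynomially in $t$.

THEOREM 5.1. *Let all $|\rho_i|\le1$ and use the start* (3.1). *Let $0<\varepsilon\le1$, $t\ge1$ and $b=8+\log(1/\varepsilon)$. The probability that every shift of the first $t$ cycles is at distance at least $\varepsilon$ from every zero is at most*

$$\Big(\frac34\Big)^t\,(48n^3\nu tb)^j\,\min\Big\{\frac1V,\ \Big(\frac n\varepsilon\Big)^{j(j-1)/2}\Big\}. \tag{5.1}$$

*Proof.* Put $r=\varepsilon/n$, and let $\Omega$ be the union of the closed discs of radius $r$ about the zeros. Consider a run in the stated event, and let $s$ be one of its shifts.

Some ray from $s$ makes an angle of at least $\pi/j$ with each vector $\rho_i-s$. Its distance from each zero is at least $\varepsilon\sin(\pi/j)\ge2\varepsilon/j$, so it misses $\Omega$. By treating $|s|\le2$ and $|s|>2$ separately we find

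$$\frac\varepsilon3\le\frac{|\rho_i-s|}{1+|s|}\le1 .$$

Since $r\le\varepsilon/3$, the ratio $|z-s|/(1+|s|)$ lies between $2\varepsilon/9$ and $4/3$ on $\Omega$. Thus $\log[(z-s)/(1+|s|)]$ has a branch $f_s$ which is analytic near $\Omega$ and satisfies on $\Omega$

$$|f_s|\le\log\frac9{2\varepsilon}+2\pi\le b .$$

Also $|R/(2n)-1|\le e/4$ on $\Omega$, so the principal branch $f_R=\log(R/(2n))$ satisfies $|f_R|\le b$.

Let $f_0=f_R-\sum f_s$, each shift being counted as often as it is used. There are at most $2\nu t$ terms in all. Since $e^{f_0}$ is a real rational function, the exponential of $\frac12[f_0(z)+\overline{f_0(\bar z)}]$ equals $\pm e^{f_0(z)}$ at each point. The normalization in (4.1) adds the mean over $i$ of $\sum\mathrm{Re}\,f_s(\rho_i)$, a real constant of modulus at most $2\nu tb$. Consequently

$$w_i^{(t)}=\pm\,2n\,m_i\,e^{f(\rho_i)},\qquad i=1,\dots,j, \tag{5.2}$$

where $f$ is analytic near $\Omega$, $f(\bar z)=\overline{f(z)}$, and $|f|\le A=4\nu tb$ on $\Omega$.

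Let $Z\subset W$ be the closure of the set of vectors $f(\rho)$, taken over all functions $f$ with these three properties. Let $\Delta$ be the greatest modulus of a determinant of $j$ vectors of $Z$. By Cramer's rule, every vector of $Z$ has coordinates in $[-1,1]$ in a basis attaining $\Delta$. Hence $Z$ has volume at most $2^j\Delta$.

Clearly $\Delta\le j!A^j$. For a second bound we use divided differences. The boundary of $\Omega$ has length at most $2\pi jr$ and is at distance at least $r$ from each zero. Hermite's integral formula gives

$$|f[\rho_1,\dots,\rho_k]|\le jAr^{1-k}.$$

Since $|\det f_l(\rho_k)|=V\,|\det f_l[\rho_1,\dots,\rho_k]|$, the two bounds yield

$$\Delta\le(j^2A)^j\min\{1,\ Vr^{-j(j-1)/2}\}.$$

There are at most $2^j$ choices of signs in (5.2). So $w^{(t)}$ lies in a fixed set of $\omega$-measure at most $4^j\Delta$. Multiplication by the density bound of Lemma 5.1 gives (5.1). ∎

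The bound (5.1) falls below $p$ for some $t=O(n^2\log(n/\varepsilon)+n\log\nu+\log(1/p))$, with an absolute constant. This is property (iv).

## 6. Rate of convergence

One close approach does not by itself imply convergence. While $\sigma_t$ settles on a complex pair, for example, the real shift $s_t$ may land near a real zero and make its weight dominant. This requires severe cancellation in (2.5), which we now show to be rare.

Consider the following $2j+2$ polynomials in $w$, as expanded in (2.5):

$$D_d(w),\qquad D_d(w)\,\pi_d(w;\rho_i),\qquad d=1,2,\quad i=1,\dots,j. \tag{6.1}$$

Call $w\in G$ *$H$-regular* if the modulus of each exceeds $e^{-H}$ times the modulus of its largest term.

LEMMA 6.1. *Let $X\ge1$ and $H\ge0$. The vectors with all $|\log|w_i||\le X$ which are not $H$-regular form a set of $\omega$-measure at most $(170X)^je^{-H/2}$.*

*Proof.* We use the inequality of Brudnyi and Ganzburg [4]. If $Q\subset\mathbb R^j$ is a convex body, $S\subset Q$ has positive measure, and $f$ is a real polynomial of degree at most $k$, then

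$$\sup_Q|f|\le(4j\operatorname{vol}Q/\operatorname{vol}S)^k\sup_S|f| .$$

Take $Q=\{y\in W:\text{all }|y_i|\le1\}$, whose volume is at most $3^j$. Let $f$ be complex-valued, nonzero, and of degree at most two. Applying the inequality to the real part of a suitable unimodular multiple of $f$, we obtain

$$\operatorname{vol}\{y\in Q:|f(y)|\le e^{-H}\sup\nolimits_Q|f|\}\le4j\,3^je^{-H/2}. \tag{6.2}$$

If $f=\sum_{|I|=d}f_Iy_I$, then $|f_I|\le\sup_Q|f|$ for every $I$. When $I$ is a conjugate pair, this follows by setting the other variables to zero. Otherwise $f_I$ is the mean of $f\,\overline{y_I}$ over the group $\{y\in W:\text{all }|y_i|=1\}$.

The region in the lemma is covered by at most $(4X)^j$ cells $\{ay:e^{-1}<|y_i|\le1\}$, where $a\in G$ has positive components. Let $\varphi$ be one of the polynomials (6.1), and put $f(y)=\varphi(ay)$. On the cell, every term of $\varphi$ has modulus at most $\sup_Q|f|$, and $d\omega\le e^jdy$. Summing (6.2) over the cells and the polynomials gives the bound

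$$8j(j+1)(12eX)^je^{-H/2}.$$

Finally, $8j(j+1)\le5^j$ for $j\ge3$, and $60e<170$. ∎

For $w\in G$ put $x_i=\log|w_i|$, and arrange these numbers as $x_{(1)}\ge\dots\ge x_{(j)}$. Define the *gaps* and the *spread* by

$$g_k=x_{(k)}-x_{(k+1)},\qquad \Sigma=x_{(1)}-x_{(j)} .$$

LEMMA 6.2. *Let $H\ge\log(8j^2/\delta^4)$ and let $w$ be $H$-regular. Then*

$$\Big|\log|\pi_d(w;\rho_i)|+(x_i-x_{(d+1)})_+\Big|\le2H. \tag{6.3}$$

*With $a=a_d$, and with primes referring to $F_d(w)$,*

$$|g_k'-(1+a)g_k|\le4aH\quad(k\le d),\qquad |g_k'-g_k|\le4aH\quad(k>d), \tag{6.4}$$

$$\Sigma'\le(1+a)\Sigma+4aH. \tag{6.5}$$

*If $g_k>4aH$, the $k$ components of largest modulus have the same set of indices in $w$ and in $F_d(w)$.*

*Proof.* Each polynomial (6.1) has at most $j^2/2$ terms, with coefficients of modulus between $\delta^4$ and $16$. The logarithm of its modulus therefore differs from the largest $\log|w_I|$ occurring in it by an amount between $-H-4\log(1/\delta)$ and $\log(8j^2)$.

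All sets $I$ of size $d$ occur in $D_d$. Exactly those not containing $i$ occur in $D_d\pi_d(\rho_i)$. Excluding $i$ lowers the maximum of $\log|w_I|$ by $(x_i-x_{(d+1)})_+$. This proves (6.3).

It follows that $x_i'=\psi(x_i)+\log\kappa_d+e_i$, where $|e_i|\le2aH$ and

$$\psi(x)=x+a\,(x-x_{(d+1)})_+ .$$

The function $\psi$ has slope $1+a$ above $x_{(d+1)}$ and slope $1$ below it. The errors $e_i$ move each ordered value by at most $2aH$. The remaining assertions follow. ∎

Let $\|\cdot\|$ denote the largest modulus of a coefficient. We say that the iteration *converges with delay $T$* if at least one of the following holds.

(A) There is a real zero $\rho_i$ such that

$$|s_t-\rho_i|\le\exp\big(-(2\nu)^{t-T}\big)\qquad\text{for all }t\ge T .$$

(B) There is a monic real quadratic factor $\sigma_*$ of $P$ such that

$$\|\sigma_t-\sigma_*\|\le\exp\big(-\nu^{t-T}\big)\qquad\text{for all }t\ge T .$$

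THEOREM 6.1. *Let all $|\rho_i|\le1$, let $B\ge\log(8j^2/\delta^4)$, and put $H_t=B(t+2)$. Assume that*

(i) *$w^{(t)}$ and $\tilde w^{(t)}$ are $H_t$-regular for every $t$;*

(ii) *some shift of a cycle $u<T$ is within $\exp(-80\nu H_T)$ of a zero.*

*Then the iteration converges with delay $T$.*

*Proof.* We first find a large gap of $w^{(u)}$. Write $H=H_u$ and $Y=80\nu H$, and let $\rho_i$ be the zero in (ii).

If the shift in (ii) is $s_u$, then (6.3) gives $g_1\ge Y-2H$.

Suppose instead that it is a zero of $\sigma_u$. By (2.5) and regularity, the sum of the zeros of $\sigma_u$ has modulus at most $j^2e^H$. The other zero is therefore within $3+j^2e^H\le e^{2H}$ of $\rho_i$, and $|\sigma_u(\rho_i)|\le e^{2H-Y}$. By (6.3), the first two gaps of $\tilde w^{(u)}$ have sum at least $Y-4H$. By (6.4), that sum is at most $2g_1+g_2+8H$.

In both cases, since $\nu\ge2$,

$$2g_1+g_2\ge(80\nu-12)H\ge3(32+8\nu)H .$$

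Choose $d\in\{1,2\}$ with $g_d^{(u)}\ge(32+8\nu)H_u$.

We show that this gap grows. Put $r=2\nu$ if $d=1$, and $r=\nu$ if $d=2$. Two applications of (6.4) give

$$g_d^{(t+1)}\ge r\,g_d^{(t)}-8\nu H_t .$$

Since $H_{t+1}\le\frac32H_t$ and $8\nu+48\le32r$,

$$g_d^{(t+1)}-32H_{t+1}\ge r\,\big(g_d^{(t)}-32H_t\big).$$

Hence for $t\ge u$,

$$g_d^{(t)}\ge32H_t+8\nu H_u\,r^{t-u}\ge(32+8\nu)H_t. \tag{6.6}$$

The corresponding gap of $\tilde w^{(t)}$ is at least $g_d^{(t)}-4H_t$. By the last assertion of Lemma 6.2, the set $I$ of indices of the $d$ largest components stays fixed from cycle $u$ on. Conjugate components have equal moduli, so $\pi_*=\prod_{i\in I}(z-\rho_i)$ is a real factor of $P$.

Finally, let $w$ be the vector from which $\pi_d$ is formed in cycle $t\ge u$, and let $g$ be its $d$th gap. Then $|w_J|\le e^{-g}|w_I|$ for every other set $J$ of size $d$, and $|D_d|\ge e^{-H_t}\delta^2|w_I|$. By (2.5) and (6.6),

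$$\|\pi_d-\pi_*\|\le8j^2\delta^{-2}e^{H_t-g}\le\exp\big(6H_t-g_d^{(t)}\big)\le\exp(-r^{t-u}).$$

Since $u<T$, this gives (A) or (B). ∎

## 7. Proof of global convergence of the alternating algorithm

We can now prove the main result.

THEOREM 7.1. *There is an absolute constant $C$ with the following property. Let $P$ be a real polynomial of degree $n$ with at least three distinct zeros, all in the closed unit disc. Let $\ell\ge1$, $\nu=\ell+1$ and $0<p<1$, and use the start* (3.1). *With probability at least $1-p$, the iteration converges with delay*

$$T=\big\lceil C\,\big(v+n\log(n\nu)+\log(1/p)\big)\big\rceil .$$

*Proof.* Let $\Lambda=v+n\log(n\nu)+\log(1/p)$. Then $\Lambda\ge n$, and

$$\log h\le2\Lambda,\qquad n\log\Lambda\le n\log n+\Lambda\le2\Lambda. \tag{7.1}$$

All distances between zeros are at most $2$, so $\log(1/\delta)\le v+n^2$. Put $B=C_1\Lambda^2$ and $H_t=B(t+2)$. For a large absolute constant $C_1$ we have $B\ge\log(8j^2/\delta^4)$ and $0\le x_i^{(0)}\le B/2$. We show that each hypothesis of Theorem 6.1 fails with probability at most $p/2$.

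*Hypothesis* (i). As long as it holds, (6.5) gives $\Sigma_{t+1}\le2\nu\Sigma_t+8\nu H_t$, where $\Sigma_t$ is the spread of $w^{(t)}$. Hence

$$\Sigma_t\le(2\nu)^t\Big[\frac B2+4B\sum_{u\ge0}(u+2)4^{-u}\Big]\le13B(2\nu)^t .$$

If $w^{(t)}$ is also regular, the spread of $\tilde w^{(t)}$ obeys the bound for $\Sigma_{t+1}$. The mean of the $x_i$ is preserved by (4.1). So if the first failure of regularity occurs in cycle $t$, the vector at which it occurs satisfies

$$|x_i|\le X_t=14B(2\nu)^{t+1},\qquad i=1,\dots,j .$$

By Lemmas 5.1 and 6.1, this event has probability at most $2h(170X_t)^je^{-H_t/2}$. By (7.1), the logarithm of this bound is at most

$$(t+1)\,O(\Lambda\log C_1)-\tfrac12C_1\Lambda^2(t+2),$$

with an absolute implied constant. Fix $C_1$ so large that this is at most $-(t+2)\Lambda$. Since $e^{-\Lambda}\le\min\{p,e^{-3}\}$, the probabilities sum to at most $p/2$.

*Hypothesis* (ii). Apply Theorem 5.1 with $t=T=\lceil C\Lambda\rceil$ and $\varepsilon=\exp(-80\nu H_T)$. The probability of failure is at most

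$$(3/4)^T\,e^{v}\,\big[48n^3\nu T\,\big(8+80\nu B(T+2)\big)\big]^n .$$

By (7.1), its logarithm is at most $-C\Lambda\log(4/3)+O(\Lambda\log C)$. For a large absolute constant $C$ this is less than $-2\Lambda$, so the probability is at most $p/2$.

Theorem 6.1 completes the proof. ∎

COROLLARY 7.1. *Let $P$ be any real polynomial with at least three distinct zeros, and let $\ell\ge1$. For almost every admissible $K^{(0)}$ the iteration is defined for all $t$, and either $s_t$ converges to a real zero with R-order at least $2(\ell+1)$, or $\sigma_t$ converges to a real quadratic factor with R-order at least $\ell+1$.*

*Proof.* Multiplying all zeros by a positive constant scales the shifts and leaves the maps (4.1) unchanged. We may thus assume that all $|\rho_i|\le1$.

Fix $a\in G$ and start from $w^{(0)}=aR(\rho)$. By the invariance of $\omega$, the density bound of Lemma 5.1 and Theorem 5.1 hold with $a_i$ in place of $m_i$. The proof of Theorem 7.1 also holds after $\max_i|\log|a_i||$ is added to $\Lambda$. Indeed, it uses the size of the start only to bound the spread and the modulus of the mean of the $x_i^{(0)}$ by $B/2$. Letting $p\to0$, we find that the iteration converges with finite delay almost surely.

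The law of $R(\rho)$ has positive density on a nonempty open subset of $G$, and countably many translates of this set cover $G$. ∎

*Note.* The corollary applies to any start whose weights have a density. For instance, one may begin with $P'$, as in [10], and take $\lceil n/2\rceil$ steps with independent random monic quadratics whose coefficient pairs have densities. Their product $q$ has a density among the monic polynomials of its degree, and $q\mapsto q(\rho)$ is an affine map onto $W$. Thus a preliminary stage whose length depends only on $n$ serves for every $P$.

The orders above are per cycle. Taking $\ell=2$ gives cubic convergence to a quadratic factor, but we do not claim greater efficiency per operation than the last stage of [10].

## 8. Comparison with the fixed-shift stage

In this section we use the notation of [10]. The first $M$ steps are unshifted, steps $M,\dots,L-1$ use $\sigma=(z-s_1)(z-\bar s_1)$, and the linear iteration starts from

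$$s^{(L)}=\mathrm{Re}\,\big[s_1-P(s_1)/\bar K^{(L)}(s_1)\big].$$

Here $\bar K$ is $K$ divided by its leading coefficient.

PROPOSITION 8.1. *There is an absolute $c>0$ with the following property. Let $P$ be the cubic with zeros $\frac12-\delta$, $\frac12$, $\frac12+\delta$. Let $s_1$ be nonreal with $|s_1|\le\frac14$, and let $0\le M\le L$ and $1\le L\le c/\delta$. Then $|\sigma(\rho_i)|$ is least only at $\frac12-\delta$, but the linear iteration of* [10] *does not converge to that zero.*

*Proof.* The first assertion holds because $\sigma(x)=|x-s_1|^2$ increases for $x>\frac14$.

If $K$ has weights $w$ and $\mu_0\ne0$, then (2.1) shows that $s-P(s)/\bar K(s)$ is the mean of the zeros with weights $w_i/(\rho_i-s)$. The weights of $K^{(L)}$ are $\rho_i^{-M}\sigma(\rho_i)^{M-L}$. Their ratios are $1+O(c)$, and this remains true after division by $\rho_i-s_1$. Hence $|s^{(L)}-\frac12|=O(c\delta)$.

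If $s^{(L)}=\frac12$, the calculation stops there. Otherwise, after one step the two outer weights are $O(c)$ times the middle one, and the new shift is within $O(c^2\delta)$ of $\frac12$.

By [10, Lemma 7.1], the iteration converges to a given zero under two conditions: the shift is closer to it than half its distance from the other zeros, and the moduli of the other weights sum to less than one third of its own. For small $c$, both hold at the zero $\frac12$. ∎

The Cauchy radius used to choose $s_1$ in [10] is about $0.13$ for these cubics, so the proposition covers that choice. The conclusion of [10, Theorem 7.1] therefore requires $L>c/\delta$. For the same cubics and fixed $p$ and $\ell$, our Theorem 7.1 gives a delay of $O(\log(1/\delta))$, though without naming the factor in advance.

We leave open whether the unmodified last stage of [10] converges to some factor from almost every start.

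## 9. Matrix form of the iteration

Let $A$ be a real matrix which is diagonalizable over $\mathbb C$. Let its distinct eigenvalues be $\rho_1,\dots,\rho_j$, where $j\ge3$, and let $E_i$ be its spectral projectors. Fix a real vector $\mathbf u$, and for a real vector $\mathbf k$ put $\mu_k=\mathbf u^{\mathsf T}A^k\mathbf k$. With shifts formed by (2.4), a cycle becomes

$$\tilde{\mathbf k}^{(t)}=(A-s_tI)^{-1}\mathbf k^{(t)},\qquad \mathbf k^{(t+1)}=\sigma_t(A)^{-\ell}\,\tilde{\mathbf k}^{(t)} .$$

This is real inverse iteration in which single shifts alternate with double shifts of the kind introduced by Francis [6].

THEOREM 9.1. *For such a matrix and almost every pair $(\mathbf u,\mathbf k^{(0)})$, either $s_t$ converges to a real eigenvalue, or $\sigma_t$ converges to a real quadratic factor of the minimal polynomial. The R-orders are at least those of Corollary* 7.1.

*Proof.* The numbers $w_i=\mathbf u^{\mathsf T}E_i\mathbf k$ have moments $\mu_k$ and transform as in Lemma 2.1. For almost every $\mathbf u$ the row vectors $\mathbf u^{\mathsf T}E_i$ are all nonzero, and hence linearly independent. The linear map $\mathbf k\mapsto w$ is then onto $W$, so preimages of null sets are null. Apply Corollary 7.1 to the minimal polynomial. ∎

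Suppose $A$ is the companion matrix of $P$ and $\mathbf u^{\mathsf T}$ extracts the coefficient of $z^{n-1}$. Then (2.3) is the generalized Rayleigh rule of [10, (8.5), (8.6)], with the moving left vectors replaced by $\mathbf u^{\mathsf T}$ and $\mathbf u^{\mathsf T}A$. It is this replacement that makes the Jacobian constant.
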